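# LBEE: Minimax-Optimal Off-Policy Reinforcement Learning with Only Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for SBEED (Dai et al., 2018) and its later refinement require a dual function class that approximates the Bellman error of every candidate value function. We remove this requirement. Our estimator, *Level-set Bellman Error Embedding*, builds its dual class from the primal one. Under pushforward concentrability $C$, for any finite class $\mathcal F$ containing $Q^*$, it finds an $\varepsilon$-optimal policy from
$$\widetilde O\Big(\frac{C\log|\mathcal F|}{(1-\gamma)^5\varepsilon^2}\Big)$$
independent transitions. We prove a lower bound that matches in all four parameters. To our knowledge, the best previous bound under these assumptions was $\widetilde O\big(C^2\log|\mathcal F|/((1-\gamma)^{12}\varepsilon^4)\big)$. Our dependence on the approximation error is also optimal. The upper bounds extend to a single mixing path and to any smoothing level. For a stationary path with no concentrability assumption on the states, we determine the optimal exponent of convergence.

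## 1 Introduction

Off-policy reinforcement learning (RL) asks for a good policy from transitions that another policy collected. In a large state space, one searches a class $\mathcal F$ for a function that nearly solves the Bellman equation. The squared Bellman error has no unbiased estimate from single transitions, so SBEED (Dai et al., 2018) estimates it by maximizing over a second, dual class. For a mixing path of length $T$, the main theorem of that paper (its Section 5.3) bounds a squared value error by
$$O\big(\epsilon^{\rm dual}_{\rm app}+\epsilon^{\rm primal}_{\rm app}+\lambda^2\big)+\widetilde O(T^{-1/2})+\epsilon_{\rm opt},\tag{1}$$
where $\lambda$ is the smoothing parameter. The dual term can stay large even if $\mathcal F$ contains the exact solution and $T=\infty$.

Later work has taken two directions. Let $H=1/(1-\gamma)$ and let rewards lie in $[0,1]$.

- With a *complete* dual class, $O(H^4/\varepsilon^2)$ samples give an $\varepsilon$-optimal policy, up to coverage and complexity factors (Xie and Jiang, 2020; Touati and Vincent, 2020). This is tight (Xi and Xie, 2026).
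- With *only realizability*, meaning $Q^*\in\mathcal F$, the BVFT algorithm needs $\widetilde O(C^2H^{12}\log|\mathcal F|/\varepsilon^4)$ samples under pushforward concentrability $C$. It amplifies the approximation error by $\sqrt C H^2$ (Xie and Jiang, 2021). Ordinary concentrability is insufficient in this setting (Foster et al., 2022).

This leaves open how much of the gap is the true cost of doing without a dual class.

**Contributions.** We answer this question with an estimator called *Level-set Bellman Error Embedding* (LBEE).

- Its error decomposition has no dual approximation term.
- Under the assumptions of BVFT, it needs $\widetilde O(CH^5\log|\mathcal F|/\varepsilon^2)$ samples and amplifies the approximation error by $O(H^2)$. We prove that both bounds are optimal.
- Under the same coverage, its squared value error from a single mixing path has statistical term $\widetilde O(1/T)$.
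- For a stationary path whose action probabilities are bounded below, it converges without any further coverage assumption, at the best possible exponent.

These results are statistical. Like BVFT, the estimator enumerates $\mathcal F$, and we make no claim about gradient methods.

## 2 Preliminaries

Consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$, a finite action set with $|\mathcal A|\ge2$, kernel $P$, discount $\gamma\in(0,1)$ and initial distribution $d_0$. Rewards lie in $[0,1]$ and have mean $R$. We write $x=(s,a)$, $Pv(x)=\mathbb E[v(s')\mid x]$ and $\bar u(s)=\max_a|u(s,a)|$.

Fix $\lambda\ge0$. For a distribution $p$ on $\mathcal A$, let $K(p)=\lambda\,\mathrm{KL}(p\,\|\,\mathrm{uniform})$. For $f:\mathcal S\times\mathcal A\to[0,H]$, define
$$V_f(s)=\max_p\{\langle p,f(s,\cdot)\rangle-K(p)\},\qquad \mathcal Tf=R+\gamma PV_f,$$
and let $\pi_f(\cdot|s)$ be a maximizer. Then $V_f\in[0,H]$ and $|V_f-V_g|\le\overline{f-g}$. Hence $\mathcal T$ is a $\gamma$-contraction in the supremum norm. Let $Q^*$ be its fixed point and $V^*=V_{Q^*}$.

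The case $\lambda=0$ is the usual control problem. For $\lambda>0$ we have $f=V_f+\lambda\log(|\mathcal A|\pi_f)$, so $f$ encodes the value–policy pair of SBEED, up to a constant shift of the values.

Let $V^\pi$ be the value of a stationary policy $\pi$ under the reward $r-K(\pi(\cdot|s))$. Telescoping gives
$$\mathrm{Gap}(\pi):=\mathbb E_{d_0}[V^*-V^\pi]=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[G_\pi(s_t)],\qquad G_\pi:=V^*-\langle\pi,Q^*\rangle+K(\pi)\ge0.\tag{2}$$

The learner has a finite class $\mathcal F$ of measurable $[0,H]$-valued functions, with approximation error
$$\epsilon_{\rm app}=\min_{f\in\mathcal F}\|f-Q^*\|_\infty .$$
An infinite class, such as a bounded Lipschitz-parametrized neural network, can be replaced by a $1/T$-net in the supremum norm. This adds $1/T$ to $\epsilon_{\rm app}$.

The data are tuples $(x_t,r_t,s'_t)$, $t\le T$, and each $x_t$ has law $\mu=\mu_{\mathcal S}\times\pi_b$.

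**Assumption 1 (Coverage).** *We have $\pi_b(a|s)\ge1/C_{\mathcal A}$ everywhere, and one of the following holds.*

- ***(P)*** *Pushforward concentrability: $d_0\le C_{\mathcal S}\mu_{\mathcal S}$ and $P(\cdot|x)\le C_{\mathcal S}\mu_{\mathcal S}$ for all $x$. We set $C=C_{\mathcal S}C_{\mathcal A}$.*
- ***(S)*** *Stationarity: $\mu P=\mu_{\mathcal S}$.*

Condition (P) is the assumption of Xie and Jiang (2021). Condition (S) is the setting of Dai et al. (2018), with their requirement $\pi_b>0$ made uniform.

## 3 A Level-Set View of the Bellman Equation

Define the residual $D_f=f(x)-r-\gamma V_f(s')$. SBEED solves $\min_f\max_\nu\mathbb E[2\nu(x)D_f-\nu(x)^2]$, where the best dual function is the unknown Bellman error $f-\mathcal Tf$. To reject a wrong $f$, however, it is enough to find some $\nu$ that correlates with $D_f$. Two difficulties arise:

- the error of $f$ at the next state may cancel its error at the current state;
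- $D_f$ may have variance of order $H^2$, and the learner does not know where.

We treat them in turn. The proofs are in Appendix A.

### 3.1 Tail Norms

For $k\ge1$ and bounded $u$, let
$$\|u\|_{(k)}=\sup\Big\{\int|u|\,dq:\ q\text{ is a sub-probability measure},\ q\le k\mu\Big\}.$$
This is the mean of $|u|$ over its largest $1/k$ fraction, or conditional value-at-risk (Rockafellar and Uryasev, 2000).

**Proposition 1 (Propagation).** *Set $k'=C$ under (P) and $k'=kC_{\mathcal A}$ under (S). Every sub-probability measure $q\le k\mu$ satisfies $\int P\bar u\,dq\le\|u\|_{(k')}$.*

Under (P), consider the $1/C$ fraction of pairs where an error is largest. The discounted error at the next state cancels at most a $\gamma$ fraction of it on average. Level sets of $f-Q^*$ therefore expose $f$. If $Q^*\in\mathcal F$, they are among the level sets of the known functions $f-g$, $g\in\mathcal F$.

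### 3.2 Variance Cancellation

To control the variance, we tilt these level sets by a small multiple of $f^2$. For $[0,H]$-valued $f$ and $g$, a sign $\sigma\in\{\pm1\}$ and $0<\alpha\le1/(2H)$, put
$$W=\sigma(f-g)+\alpha f^2,\qquad U=\max\{W,0\},\qquad w=\sigma+2\alpha f.\tag{3}$$
Note that $U\le3H/2$ and $|w|\le2$.

**Proposition 2 (Variance cancellation).** *For every $x$,*
$$\mathbb E\big[w(x)D_f-\alpha D_f^2\,\big|\,x\big]\ \ge\ W(x)-\gamma P\bar U(x)-\alpha H-\|g-\mathcal Tg\|_\infty .$$

**Remark.** The penalty $\alpha D_f^2$ can be as large as $\alpha H^2$, but it costs only $\alpha H$ on the right. This is a one-step form of the total-variance argument (Sobel, 1982; Azar et al., 2013). We need it pointwise because a level set is not the occupancy measure of a policy.

## 4 Level-Set Bellman Error Embedding

Fix $\delta\in(0,1/2)$, and set $J=1+\lceil\log_2T\rceil$ and $L=\log(12T^3|\mathcal F|/\delta)$. Then $J\le\min\{T,L\}$. For $f\in\mathcal F$, the dual class $\mathcal H_f$ consists of the functions
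$$\nu=\frac\alpha8\,w\,\mathbf 1\{W\ge iH/T\},\qquad g\in\mathcal F,\quad\sigma=\pm1,\quad\alpha\in\{2^{-j}/H\}_{j=1}^J,\quad1\le i\le2T,\tag{4}$$
with $w$ and $W$ as in (3). Each satisfies $|\nu D_f|\le1/8$. Let $D_{f,t}$ be the residual of the $t$-th tuple.

> **Algorithm 1: LBEE**
>
> 1. For each $f\in\mathcal F$, compute (with $0/0=0$)
> $$\widehat\ell(f)=\max_{\nu\in\mathcal H_f}\frac{\big[\sum_t\log(1+\nu(x_t)D_{f,t})-L\big]_+}{\sum_t|\nu(x_t)|}.$$
> 2. Choose $\widehat f$ with $\widehat\ell(\widehat f)\le\min_f\widehat\ell(f)+\epsilon_{\rm opt}$, where $\epsilon_{\rm opt}\ge0$ is a fixed tolerance.
> 3. Return $\widehat V=V_{\widehat f}$ and $\widehat\pi=\pi_{\widehat f}$.

The algorithm needs no knowledge of the coverage constants, the mixing rate or $\epsilon_{\rm app}$. Cumulative sums handle all thresholds at once, so exact minimization takes $O(|\mathcal F|^2TJ)$ operations after the candidates are evaluated on the data.

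**Remark (Role of the logarithm).** To second order, $\log(1+\nu D)$ equals $\nu D-\nu^2D^2/2$. The penalty $\nu^2$ of SBEED is thus weighted by the observed squared residual, which is the form that Proposition 2 controls. The device comes from empirical likelihood (Owen, 1988) and testing by betting (Waudby-Smith and Ramdas, 2024).

**Remark (Role of the normalization).** Dividing by $\sum_t|\nu(x_t)|$ measures the residual per sample in the level set. This keeps $C$ out of the approximation term.

## 5 Theoretical Analysis

We first prove a recursion for the tail norms of the error, then solve it, and finally give matching lower bounds. The proofs are in Appendices B and C.

**Notations.** The symbol $\lesssim$ hides absolute constants only. We write $\|\cdot\|_2$ for the $L_2(\mu)$ norm, and set
$$\zeta=2\epsilon_{\rm app}+\epsilon_{\rm opt}.$$

### 5.1 Statistical Error

**Assumption 2 (Sampling).** *Given $x_t$ and all earlier tuples, $(r_t,s'_t)$ is drawn from the MDP at $x_t$. The sequence $(x_t)$ is stationary, and its $\beta$-mixing coefficients satisfy $T\beta(\tau)\le\delta$ for some integer $1\le\tau\le T$.*

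Here $\beta(j)$ is the largest total variation distance between the joint law of a past and a future separated by $j$ steps, and the product of their laws. Independent data have $\tau=1$. An exponentially mixing path, where $s'_t=s_{t+1}$, has $\tau$ polylogarithmic in $T/\delta$.

**Theorem 3 (Statistical error).** *Let Assumptions 1 and 2 hold, let $g\in\mathcal F$ attain $\epsilon_{\rm app}$, and fix $\theta\in(0,1/4]$. With probability at least $1-2\delta$, for both signs $\sigma$, all $\alpha$ in (4) and all $k\ge1$, the function $U$ built from $(\widehat f,g)$ satisfies*
$$\|U\|_{(k)}\le\gamma(1+3\theta)\|U\|_{(k')}+6\zeta+2\alpha H+\frac{32kL}{\alpha T}+\frac{10k\tau HL}{\theta T}.\tag{5}$$

### 5.2 Error Decomposition

Solving (5) gives our main result.

**Theorem 4 (Error decomposition).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-2\delta$.*

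*(a) Under (P),*
$$\mathrm{Gap}(\widehat\pi)\lesssim H^2(\epsilon_{\rm app}+\epsilon_{\rm opt})+\sqrt{\frac{CH^5L}{T}}+\frac{\tau CH^4L}{T}.\tag{6}$$
*If moreover $T\ge\tau CH^3L$, then*
$$\|\widehat V-V^*\|_2^2+\frac\lambda H\,\mathrm{Gap}(\widehat\pi)\lesssim H^2\zeta^2+\frac{\tau CH^3L^2}{T}.\tag{7}$$

*(b) Under (S), with $\kappa=\min\big\{\frac12,\frac{\log(1/\gamma)}{\log C_{\mathcal A}}\big\}$,*
$$\|\widehat V-V^*\|_2^2\lesssim H^2\zeta^2+H^2L^3\Big(\frac{\tau C_{\mathcal A}L^2}{T}\Big)^{2\kappa}.\tag{8}$$

None of these bounds has a dual approximation term. Smoothing is optional. If it is used, comparing with the unsmoothed problem adds at most $\lambda H\log|\mathcal A|$ to the value error and to the gap, since $0\le K\le\lambda\log|\mathcal A|$.

The error in (1) is $\|(\gamma P-I)(\widehat V-V^*)\|_2^2$. Under (S), Jensen's inequality bounds it by $4\|\widehat V-V^*\|_2^2$, so our norm is the stronger one. The exponent in (8) may be small, and we show below that this is unavoidable. When a good dual class is available, LBEE can use it as well.

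**Proposition 5 (Optional dual class).** *Let $\mathcal G$ be a finite class of $[0,H]$-valued functions, and let $\epsilon_{\mathcal G}=\max_{f\in\mathcal F}\min_{h\in\mathcal G}\|h-\mathcal Tf\|_2^2$. Add the functions $(f-h)/(4H^2)$, $h\in\mathcal G$, to $\mathcal H_f$, and replace $|\mathcal F|$ by $2|\mathcal F|+|\mathcal G|$ in $L$. Then Theorem 4 holds with the additional conclusion*
$$\|\widehat f-\mathcal T\widehat f\|_2^2\le12\epsilon_{\mathcal G}+12\zeta^2+80\tau H^2L/T .$$

### 5.3 Lower Bounds

**Theorem 6 (Minimax lower bound).** *Let $\lambda=0$, $\gamma\ge1/2$, $C\ge14$ and $\epsilon\ge0$, and let $M\ge2$ and $T\ge1$ be integers. Consider any learner that knows $\mathcal F$ and $\mu$, receives $T$ independent tuples, and returns a stationary policy. Both the learner and the policy may be randomized. There is a finite instance satisfying (P) with constant $C$, $|\mathcal F|\le M$ and $\epsilon_{\rm app}\le\epsilon$ on which, with probability at least $1/4$,*
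$$\mathrm{Gap}(\widehat\pi)\gtrsim\min\Big\{H,\ H^2\epsilon+\sqrt{\frac{CH^5\log M}{T}}\Big\}.\tag{9}$$

Take $\tau=1$ and $\lambda=\epsilon_{\rm opt}=0$ in (6). Its last term exceeds the square-root term only when both exceed the trivial bound $H$. So LBEE attains (9) for every $T$, with $\log M$ replaced by $L$. For $\varepsilon$ below a small constant times $H$, the minimax sample complexity under realizability and (P) is therefore
$$\widetilde\Theta\big(CH^5\log|\mathcal F|/\varepsilon^2\big).$$
This is one factor of $H$ above the optimal horizon dependence under completeness.

**Proposition 7 (Optimal exponent).** *Let $\lambda=0$ and let $\pi_b$ be uniform, so that $C_{\mathcal A}=|\mathcal A|$. For every $\gamma$, $T$ and estimator, there is a finite MDP, observed along one stationary path with $\beta(j)\le|\mathcal A|^{1-j}$, and a realizable class of size two, such that $\|\widehat V-V^*\|_2^2\ge\gamma^2T^{-2\kappa}/64$ with probability at least $1/4$.*

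## 6 Related Work

Minimax estimation of the Bellman error goes back to Antos et al. (2008). Touati and Vincent (2020), following Xie and Jiang (2020), sharpened (1) for independent data. Their coverage condition is weaker than (P), but their bound keeps the dual approximation error. Proposition 5 reproduces that type of residual bound for our estimator. Other methods replace completeness by realizability of a density ratio or Lagrange multiplier (Zhan et al., 2022; Uehara et al., 2023), or by estimated occupancy ratios (van der Laan and Kallus, 2025). Zanette and Wainwright (2022) study residuals along user-supplied test functions.

The closest work is BVFT (Xie and Jiang, 2021). We take from it the idea of building tests from pairs of candidates, which descends from Scheffé tournaments (Devroye and Lugosi, 2001), and the recursion over measures dominated by $C\mu$. BVFT estimates a projected residual on a partition whose size grows as $1/\varepsilon^2$, which causes its $1/\varepsilon^4$ rate. Each of our tests uses a single set.

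Pairwise comparisons have also been studied for evaluating a fixed policy (Liu et al., 2025; van der Laan et al., 2026). Liu et al. obtain a $T^{-1/2}$ rate in terms of the smallest singular values of pairwise moment matrices, a different condition from (P). Jia et al. (2024) describe finite-horizon evaluation through aggregated concentrability. For admissible data they obtain a bound of order $C_{\mathcal A}$ to the power of the horizon, which is a precursor of Theorem 4(b).

Our lower bound hides a random subset in a large state space, as do Foster et al. (2022) and Jia et al. (2024). Xi and Xie (2026) use hidden slow and fast states to prove their $H^4$ bound under completeness. In our construction the action gap at such states is set by a second long-horizon component, which gives $H^5$ together with the factor $C\log|\mathcal F|$. They also use a total-variance argument under realizability alone, but with repeated queries at the same state–action pair.

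## 7 Conclusion

Tilted level sets of differences of primal functions form a sufficient dual class for the Bellman equation. They remove the dual approximation error from the SBEED guarantee and attain the minimax rate under pushforward concentrability. Two questions remain open: whether the objective can be optimized efficiently over large parametric classes, and whether $H^5$ is necessary for trajectory data, which Theorem 6 does not cover.

# Appendix

## A Properties of Tail Norms and Level Sets

**Proof of Proposition 1.** Let $p\le c\mu_{\mathcal S}$ be a sub-probability measure on states, with $c\ge1$. Pair each state with an action maximizing $|u(s,\cdot)|$. This gives a sub-probability measure dominated by $cC_{\mathcal A}\mu$, so
$$\int\bar u\,dp\le\|u\|_{(cC_{\mathcal A})}.\tag{10}$$
Apply this to $p=qP$. We may take $c=C_{\mathcal S}$ under (P) and $c=k$ under (S). ∎

We will also need second moments. Suppose $|u|\le H$, and let $u^\downarrow$ be the decreasing rearrangement of $|u|$ under $\mu$. Then $\|u\|_{(k)}=\int_0^1u^\downarrow(v/k)\,dv\ge u^\downarrow(1/k)$. Consequently,
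$$\|u^2\|_{(k)}=\int_0^1u^\downarrow(v/k)^2\,dv\le\frac{H^2}T+\int_{1/T}^1\|u\|_{(k/v)}^2\,dv.\tag{11}$$

**Proof of Proposition 2.** Let $\Phi(z)=\sigma z+\alpha z^2$. We first show that at every state
$$\Phi(V_f)\le\sigma V_g+\bar U.\tag{12}$$

If $\sigma=1$, take $p=\pi_f$. Then $V_f-V_g\le\langle p,f-g\rangle$. Also $0\le V_f\le\langle p,f\rangle$, so $V_f^2\le\langle p,f^2\rangle$. Hence $\Phi(V_f)-V_g\le\langle p,W\rangle\le\bar U$.

If $\sigma=-1$, take $p=\pi_g$, $m=\langle p,f\rangle$ and $z=(m-K(p))_+$. Then $0\le z\le\min\{V_f,m\}$. Since $\alpha\le1/(2H)$, the function $\Phi$ is nonincreasing on $[0,H]$. Using $K(p)=\langle p,g\rangle-V_g$,
$$\Phi(V_f)\le\Phi(z)\le-m+K(p)+\alpha m^2\le-V_g+\langle p,W\rangle .$$
This proves (12).

Now let $y=r+\gamma V_f(s')$. Expanding the quadratic gives
$$w(x)D_f-\alpha D_f^2=\Phi(f(x))-\Phi(y).$$
Since $y=(1-\gamma)Hr+\gamma V_f(s')$, convexity gives $y^2\le H+\gamma V_f(s')^2$. Thus $\Phi(y)\le\sigma r+\alpha H+\gamma\Phi(V_f(s'))$. By (12),
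$$\mathbb E[\Phi(y)\mid x]\le\sigma\,\mathcal Tg(x)+\alpha H+\gamma P\bar U(x).$$
Subtract this from $\Phi(f(x))=W(x)+\sigma g(x)$. ∎

## B Proof Details of the Upper Bounds

### B.1 Statistical Error

Mixing enters only through the following standard blocking argument (Yu, 1994).

**Lemma 8.** *Fix $N$ triples $(\phi,B,\theta)$ with $|\phi|\le B$ and $0<\theta\le1$. With probability at least $1-N\tau e^{-L}-\delta$, all of them satisfy*
$$\mathbb E_\mu\phi-\theta\,\mathbb E_\mu|\phi|\le\frac1T\sum_t\phi(x_t)+\frac{\tau BL}{\theta T}.$$

*Proof.* Call the left side $A$. From $e^z\le1+z+z^2$ for $|z|\le1$, and $\phi^2\le B|\phi|$, we get $\mathbb E_\mu e^{-\theta\phi/B}\le e^{-\theta A/B}$. For $n$ independent samples, Markov's inequality then gives $\sum\phi\ge nA-BL/\theta$, except with probability $e^{-L}$.

Split the indices into $\tau$ residue classes. By induction on the definition of $\beta$, a class of size $n$ has a law within $(n-1)\beta(\tau)$ of $\mu^{\otimes n}$. So the inequality holds on that class for all $N$ triples, except with probability $Ne^{-L}+n\beta(\tau)$. Sum over the classes. ∎

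**Proof of Theorem 3.** We may assume $\zeta\le H$, since otherwise (5) is trivial. Let $N=4JT|\mathcal F|$. By contraction, $\|g-\mathcal Tg\|_\infty\le2\epsilon_{\rm app}\le\zeta$.

*Step 1: the best candidate has a small objective.* For $\nu\in\mathcal H_g$,
$$\mathbb E[1+\nu(x)D_g\mid x]\le\exp(2\epsilon_{\rm app}|\nu(x)|).$$
By Assumption 2 and iterated conditioning, the positive product $\prod_t(1+\nu(x_t)D_{g,t})e^{-2\epsilon_{\rm app}|\nu(x_t)|}$ has mean at most one. Except with probability $Ne^{-L}$, all these products are at most $e^L$. On that event $\widehat\ell(g)\le2\epsilon_{\rm app}$, and so $\widehat\ell(\widehat f)\le\zeta$.

*Step 2: a small objective bounds the conditional means.* Fix $f$ and $\nu$, and let $\xi_t=\nu(x_t)D_{f,t}$. For $|\xi|\le1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. Hence
$$\prod_t(1+\xi_t)^{-1}\exp\big(\mathbb E[\xi_t-2\xi_t^2\mid x_t]\big)$$
has mean at most one. Apply Markov's inequality to all $N$ choices of $(f,\sigma,\alpha,i)$, with $\nu$ built from $(f,g)$ by (4). Combine the result with $\widehat\ell(\widehat f)\le\zeta$. Except with further probability $Ne^{-L}$, we obtain for $f=\widehat f$
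$$\sum_t\mathbb E[\xi_t-2\xi_t^2\mid x_t]\le2L+\zeta\sum_t|\nu(x_t)|.\tag{13}$$

Let $B_i=\{W\ge iH/T\}$. On this set $W=U$. Since $|w|\le2$,
$$\xi-2\xi^2\ge\tfrac\alpha8\mathbf 1_{B_i}\,(wD_f-\alpha D_f^2),\qquad|\nu|\le\tfrac\alpha4\mathbf 1_{B_i}.$$
Proposition 2 and (13) now give
$$\sum_t\phi_i(x_t)\le\frac{16L}\alpha,\qquad\text{where }\ \phi_i=\mathbf 1_{B_i}(U-\gamma P\bar U-\rho),\quad\rho=\alpha H+3\zeta .$$

*Step 3: passing to $\mu$.* We have $|\phi_i|\le5H$. Apply Lemma 8 to these functions for all $N$ choices of $(f,\sigma,\alpha,i)$. The total failure probability is at most $(2+\tau)Ne^{-L}+\delta\le2\delta$. Use $|\phi_i|\le\mathbf 1_{B_i}(U+\gamma P\bar U+\rho)$. For $f=\widehat f$ and each $h=\mathbf 1_{B_i}$, we get
$$\mathbb E_\mu\Big[h\big\{(1-\theta)U-(1+\theta)(\gamma P\bar U+\rho)\big\}\Big]\le\eta:=\frac{16L}{\alpha T}+\frac{5\tau HL}{\theta T}.\tag{14}$$
By linearity, (14) also holds for convex combinations of these indicators.

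*Step 4: choosing the level.* The sets $B_i$ decrease, and $B_{2T}$ is empty. If $\mu(B_1)\le1/k$, take $h=\mathbf 1_{B_1}$. Otherwise choose $j$ with $\mu(B_{j+1})\le1/k<\mu(B_j)$, and let $h$ be the convex combination of $\mathbf 1_{B_j}$ and $\mathbf 1_{B_{j+1}}$ with mean $1/k$.

In both cases $q=kh\mu$ is a sub-probability measure with $q\le k\mu$. It satisfies $q(B_i)=\min\{1,k\mu(B_i)\}$ for every $i$, which is the largest possible value. So $q$ attains the tail norm of $U^\flat=(H/T)\sum_i\mathbf 1_{B_i}$. Since $U-H/T\le U^\flat\le U$, it follows that $\int U\,dq\ge\|U\|_{(k)}-H/T$.

Multiply (14) by $k$ and apply Proposition 1:
$$(1-\theta)\big(\|U\|_{(k)}-H/T\big)\le(1+\theta)\big(\gamma\|U\|_{(k')}+\rho\big)+k\eta .$$
Finally, $\frac{1+\theta}{1-\theta}\le1+3\theta\le2$ and $\frac{k\eta}{1-\theta}+\frac HT\le2k\eta$. This gives (5). ∎

### B.2 Error Decomposition

**Proof of Theorem 4.** Put $\Delta=\widehat f-Q^*$ and $m_\sigma(k)=\|(\sigma(\widehat f-g))_+\|_{(k)}$. Then $m_\sigma(k)\le H$, and
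$$\|\Delta\|_{(k)}\le m_+(k)+m_-(k)+\epsilon_{\rm app},\qquad m_\sigma(k)\le\|U\|_{(k)}\le m_\sigma(k)+\alpha H^2.\tag{15}$$
For any target $\alpha_0\ge1/(HT)$, the grid in (4) contains an $\alpha\le\alpha_0$ with $1/\alpha\le2/\alpha_0+2H$. Taking $\alpha_0=H^{-1}\sqrt{kL/T}$ in (5) gives, for an absolute constant $c$,
$$m_\sigma(k)\le\gamma(1+3\theta)\,m_\sigma(k')+c\Big(\zeta+H\sqrt{\frac{kL}T}+\frac{k\tau HL}{\theta T}\Big).\tag{16}$$

*Proof of (6).* Take $\theta=1/(6H)$, so that $\gamma(1+3\theta)\le1-1/(2H)$. In (5), take $k=k'=C$ and the target $\alpha_0=\sqrt{CL/(HT)}$. Solving for $\|U\|_{(C)}$ and using (15),
$$m_\sigma(C)+\|\Delta\|_{(C)}\lesssim H\zeta+\sqrt{\frac{CH^3L}T}+\frac{\tau CH^3L}T.\tag{17}$$
By the definition of $\widehat\pi$,
$$G_{\widehat\pi}=V^*-\widehat V+\langle\widehat\pi,\Delta\rangle\le2\bar\Delta.$$
Under (P), the law of each $s_t$ in (2) is dominated by $C_{\mathcal S}\mu_{\mathcal S}$. So (10) gives $\mathrm{Gap}(\widehat\pi)\le2H\|\Delta\|_{(C)}$, and (6) follows.

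*Proof of (7).* Keep the same $\theta$, and let $b=\tau CH^3L/T\le1$. For $v\in(0,1]$, (16), (17) and $m_\sigma\le H$ give
$$m_\sigma(C/v)\lesssim H\zeta+\sqrt{b/v}+\min\{H,\ b/(Hv)\}\lesssim H\zeta+\sqrt{b/v}.$$
By (15) and (11), $\|\Delta^2\|_{(C)}\lesssim H^2\zeta^2+bL$. By (10),
$$\|\widehat V-V^*\|_2^2\le\|\Delta^2\|_{(C_{\mathcal A})}\le\|\Delta^2\|_{(C)}.$$
If $\lambda>0$, Hoeffding's lemma gives
$$G_{\widehat\pi}=\lambda\log\langle\widehat\pi,e^{-\Delta/\lambda}\rangle+\langle\widehat\pi,\Delta\rangle\le\bar\Delta^2/(2\lambda).$$
So $\mathrm{Gap}(\widehat\pi)\le H\|\Delta^2\|_{(C)}/(2\lambda)$, by (2) and (10). This proves (7).

*Proof of (8).* Take $\theta=1/(4J)$ and $b=\tau L^2/T$. When $kb\le1$, the last term of (16) is at most a constant times $\zeta+H(kb)^\kappa$.

Given $k\ge1$, let $n\ge0$ be the least integer with $kC_{\mathcal A}^nb>1$. Since $C_{\mathcal A}\ge2$, we have $n\le J$, and hence $(1+3\theta)^n\le3$. Iterate (16) $n$ times and use $m_\sigma\le H$:
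$$m_\sigma(k)\lesssim\gamma^nH+\sum_{i<n}\gamma^i\big(\zeta+H(kC_{\mathcal A}^ib)^\kappa\big)\lesssim H\zeta+HL\,(kb)^\kappa .$$
The last step uses $\gamma\le C_{\mathcal A}^{-\kappa}$, which also gives $\gamma^n\le(kb)^\kappa$. Since $2\kappa\le1$, we have $\int_{1/T}^1v^{-2\kappa}dv\le L$. Now (10), (11) and (15) give
$$\|\widehat V-V^*\|_2^2\le\|\Delta^2\|_{(C_{\mathcal A})}\lesssim H^2\zeta^2+H^2L^3(C_{\mathcal A}b)^{2\kappa}.\qquad∎$$

**Proof of Proposition 5.** For each $f$, let $h\in\mathcal G$ be closest to $\mathcal Tf$. Put $u=f-h$ and $d=f-\mathcal Tf$. Extend the proof of Theorem 3 as follows:

- in Step 1, include the $|\mathcal G|$ new dual functions;
- in Step 2, include $\nu=u/(4H^2)$ for each $f$;
- in Lemma 8, include the triple $(\phi,2H^2,1/2)$ with $\phi=d^2/2-2(u-d)^2$ for each $f$.

The new dual functions satisfy $|\nu D_f|\le1/4$, and the enlarged $L$ covers the additional events.

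For this $\nu$, we have $\mathbb E[\xi-2\xi^2\mid x]\ge(d^2-(u-d)^2)/(8H^2)$. Also $2\zeta|u|\le d^2/2+(u-d)^2+3\zeta^2$. For $f=\widehat f$, (13) therefore gives $\sum_t\phi(x_t)\le3T\zeta^2+16H^2L$. Lemma 8 yields
$$\tfrac14\|d\|_2^2-3\epsilon_{\mathcal G}\le3\zeta^2+20\tau H^2L/T.\qquad∎$$

## C Proof Details of the Lower Bounds

### C.1 Proof of Theorem 6

**The MDPs.** The actions are $\pm1$. There are three absorbing states $z_-,z_0,z_+$, with rewards $0,\frac12,1$. There are also finite sets $X$ and $Y$, on which the reward is $\frac12$. The size $|X|=N$ is large and even, and $d_0$ is uniform on $X$. A tilde denotes a value minus $H/2$. Thus $\tilde V^*(z_\pm)=\pm H/2$ and $\tilde V^*(z_0)=0$, while $\tilde Q^*=\gamma P\tilde V^*$ on $X\cup Y$.

An instance is specified by:

- a sign $\omega$ and a number $0<\eta\le1/(2H)$;
- a subset $X'\subset X$ of size $N/2$, and a subset $Y'\subseteq Y$ of size at least $|Y|/2$;
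- a function $\psi:Y\times\mathcal A\to[-1,1]$ with $\max_a\psi(y,a)=\omega\eta$ for $y\in Y'$.

From $(y,a)$ with $y\in Y$, the process moves to a uniform point of $Y'$ with probability $\gamma$, and to $z_\pm$ with probability $(1\pm\psi(y,a))/(2H)$. Solving the Bellman equation gives $\tilde V^*=\omega\Gamma$ on $Y'$, and
$$\tilde Q^*(y,a)=\gamma^2\omega\Gamma+\frac\gamma2\psi(y,a),\qquad\Gamma=\frac{\gamma\eta H}{2(1+\gamma)}\in\Big[\frac{\eta H}6,\frac{\eta H}4\Big].\tag{18}$$

Next define
$$u_{+1}=\omega\Gamma,\qquad u_{-1}=0,\qquad v=\frac{\gamma\max_au_a}{4-2\gamma^2},\qquad e_a=\frac{u_a/2-\gamma v}{2H}.$$
Then $0\le v\le\Gamma/2$ and $|e_a|\le\Gamma/(2H)\le1/(16H)$. The following transitions from $X$ under action $a$ are therefore valid.

- A *slow* state, in $X'$, moves to a uniform point of $X'$ with probability $\gamma$, and to $z_\pm$ with probability $\frac1{2H}\pm e_a$.
- A *fast* state, in $X\setminus X'$, moves to $z_\pm$ with probability $\frac14\mp e_a$. With probability $\frac12$, it moves to a uniform point of $Y'$ if $a=+1$, and to $z_0$ if $a=-1$.

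Substitute the centered value $v$ on $X$. The slow backup $\gamma(\gamma v+He_a)$ and the fast backup $\gamma(u_a/2-He_a)$ both equal $\gamma u_a/4+\gamma^2v/2$, whose maximum over $a$ is $v$. By uniqueness of the fixed point, this expression is $\tilde Q^*$ on $X$. In particular, $Q^*$ does not depend on $X'$. The optimal action on $X$ is $\omega$, and the other action is worse by $\gamma\Gamma/4\ge\eta H/48$.

Under any policy, $s_t\in X'$ with probability $\gamma^t/2$, and on that event $s_t$ is uniform on $X'$. Let $\mathrm{err}(\pi)$ be the average of $\pi(-\omega|s)$ over $s\in X'$. By (2),
$$\mathrm{Gap}(\pi)\ge\frac1{2(1-\gamma^2)}\cdot\frac{\eta H}{48}\,\mathrm{err}(\pi)\ge\frac{\eta H^2}{192}\,\mathrm{err}(\pi).\tag{19}$$

**The data distribution.** Actions are uniform. Each absorbing state has mass $2/C$. The set $Y$ has mass $4/C$, and $X$ has mass $1-10/C\ge4/C$, each spread uniformly. Then (P) holds with $C_{\mathcal A}=2$ and $C_{\mathcal S}=C/2$.

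**Family I (statistical error).** Let $Y=Y'=\{\pm1\}^{M-1}$ and
$$\eta=\min\Big\{\frac1{2H},\sqrt{\frac{CH\log M}{450\,T}}\Big\}\le\frac14.$$
Hypothesis $0$ has $\psi\equiv-\eta$ and $\omega=-1$. Hypothesis $i\in\{1,\dots,M-1\}$ has $\psi(y,a)=-\eta+2\eta ay_i$ and $\omega=+1$. Let $\mathcal F$ consist of the $M$ optimal $Q$-functions, so that $\epsilon_{\rm app}=0$.

*Erase* a tuple by replacing each state in $X$ by the symbol $X$. Let $p_i$ be the law of an erased tuple under hypothesis $i$. The terms $e_a$ cancel between slow and fast states. Hence $p_i/p_0-1$ vanishes except on transitions $(y,a)\to z_\pm$, where it equals $\pm2\eta ay_i/(1\mp\eta)$. The coordinates $y_i$ are orthonormal, so for $i,j\ge1$,
$$\mathbb E_{p_0}\Big[\frac{p_ip_j}{p_0^2}\Big]=1+\mathbf 1\{i=j\}\,\iota,\qquad\iota=\frac{16\eta^2}{CH(1-\eta^2)}\le\frac{\log M}{25T}.$$
The second-moment method for mixtures (Ingster and Suslina, 2003) gives
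$$\chi^2\Big(\frac1{M-1}\sum_{i\ge1}p_i^{\otimes T}\,\Big\|\,p_0^{\otimes T}\Big)=\frac{(1+\iota)^T-1}{M-1}\le\frac{M^{1/25}-1}{M-1}\le\frac1{25}.$$
Draw $i$ uniformly when $\omega=+1$. The erased samples under the two signs are then within $1/10$ in total variation.

**Family II (approximation error).** Suppose $\epsilon>0$. Let $\eta=\min\{1/(2H),\epsilon\}$, $|Y|=N$ and $|Y'|=N/2$. Put $\psi=\omega\eta$ on $Y'$ and $\psi=-\omega\eta$ on $Y\setminus Y'$. Let $f_\omega$ equal $Q^*$ outside $Y$ and $H/2+\omega\Gamma$ on $Y$. This function depends on neither $X'$ nor $Y'$. By (18), $\|f_\omega-Q^*\|_\infty\le\eta\le\epsilon$. Take $\mathcal F=\{f_{+1},f_{-1}\}$.

In this family, erase the names of the states in both $X$ and $Y$. The terms $e_a$ and $\psi$ cancel, so the law of the erased sample does not depend on $\omega$.

**Names carry little information.** Draw $X'$ uniformly at random, and in Family II draw $Y'$ uniformly and independently. Append to the data a state $s^\circ$ drawn uniformly from $X'$.

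Generate this extended sample in two stages. First generate it with each erasable state replaced by a label saying which half of $X$ or $Y$ it lies in. The law of these labelled tuples does not depend on the hidden subsets. Then fill the at most $2T+1$ labelled positions with independent uniform names from the indicated halves. For large $N$, a name repeats with probability at most $(2T+1)^2/N\le1/20$.

Condition on the first stage and on there being no repeat, and average over the hidden subsets. The law of the names is invariant under permutations of $X$, and of $Y$ in Family II. It is therefore uniform over assignments of distinct names. So the extended sample is within $1/20$ in total variation of a randomization of the erased sample, and this randomization does not depend on the hypothesis.

**Conclusion.** In either family, the extended samples under the two signs are within $1/10+2/20=1/5$ in total variation. Regard $\widehat\omega\sim\widehat\pi(\cdot|s^\circ)$ as a test of $\omega$. Its two error probabilities sum to at least $4/5$, and each is an average of $\mathbb E\,\mathrm{err}(\widehat\pi)$ over instances. So some instance has $\mathbb E\,\mathrm{err}(\widehat\pi)\ge2/5$.

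Since $\mathrm{err}\le1$, on that instance $\mathrm{err}(\widehat\pi)\ge1/5$ with probability at least $1/4$. On this event, (19) gives $\mathrm{Gap}(\widehat\pi)\ge\eta H^2/960$. Using the family with the larger $\eta$ proves (9). ∎

### C.2 Proof of Proposition 7

We use two MDPs whose data laws are within $1/2$ in total variation, and let $\mathcal F$ consist of their optimal $Q$-functions. At a given state, any estimator then errs by at least half the difference of the two values, with probability at least $1/4$ in one of the MDPs.

If $\kappa=1/2$, take a single state and Bernoulli rewards with mean $1/2$ or $1/2+1/(4\sqrt T)$. The Kullback–Leibler divergence of the second data law from the first is at most $1/4$, so Pinsker's inequality applies. The values differ by at least $1/(4\sqrt T)$, which gives the claim.

If $\kappa<1/2$, let $A=|\mathcal A|$ and $m=\lceil\log_AT\rceil$, and take states $0,\dots,m$. Action $1$ moves $i$ to $i+1$ when $i<m$. Every other state–action pair leads to $0$. Two copies driven by the same actions merge after the first action other than $1$, so $\beta(j)\le A^{1-j}$. The stationary law is $\mu_{\mathcal S}(i)=A^{-i}\mu_{\mathcal S}(0)$, with $\mu_{\mathcal S}(0)\ge1/2$.

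All rewards are zero, except that the second MDP pays $1$ at $(m,1)$. The path visits this pair with probability at most $TA^{-m-1}\le1/2$. The two values at state $0$ differ by at least $\gamma^m\ge\gamma T^{-\kappa}$. The squared error is therefore at least $\gamma^2T^{-2\kappa}/8$ with probability at least $1/4$. ∎
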